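# Surrogate-Guided Diffusion Is Thompson Sampling in High Dimensions, Even with Learned Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box reward can be optimized by fitting a Gaussian process (GP) to the labels seen so far and using it to guide a pre-trained diffusion model. This loop is hard to justify: guidance is biased, the surrogate depends on its own past samples, and the score network is used in exponentially rare regions. We show that all three difficulties disappear when the reward is drawn from the GP prior, the lengthscale $\ell$ is large, and the data satisfy a one-sided Lipschitz condition on the score. For every such kernel and every adaptive history, guidance by the posterior mean at strength $\beta$ is within $O(\beta^2/\ell)$ in total variation of Thompson sampling with an exact sampler for the reward-tilted distribution. Network errors enter only polynomially. We also compute the distance to the true target up to the same error, and show that the loop needs no exploration bonus. For the RBF kernel, the results cover the UCB-guided algorithm of Hu et al. (2026) with an explicit guidance schedule. For general kernels, a polynomial-time rule needs only $L^2$-accurate scores. At the standard lengthscale $\ell=\sqrt d$ the guarantee holds for $\beta\ll d^{1/4}$, and we prove that no method based on learned scores can go further.

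## 1 Introduction

In image generation, molecular design and plasma control, unlabeled examples are plentiful while each reward evaluation is expensive. Hu et al. (2026) address this setting with BReaD. At each iteration it fits a GP to the observed rewards, generates a candidate by forward universal guidance (Bansal et al., 2024), and queries the candidate's reward. The variant that often performs best in their experiments guides with the upper confidence bound (UCB).

That variant has no guarantee. Their total-variation (TV) bound concerns the other, reward-conditioned variant, and it exhibits three obstacles common to both. First, it contains the bias of guidance as a term that is left unbounded. This bias is real in simple models (Porteous et al., 2026; Dandapanthula and Boffi, 2026), and removing it is intractable in the worst case (Gupta et al., 2024). Second, it measures the GP error in the supremum norm, which the loop is not shown to reduce. Third, it multiplies the score error by an exponential density ratio. Moitra et al. (2026b) describe the effect of score error on reward alignment as largely open. Further related work is in Appendix A. We therefore ask:

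<p align="center"><i>What does the closed loop sample from, and does it converge to the right distribution?</i></p>

We answer under the model that the algorithm itself uses, namely that the reward is a draw from the GP prior. Our contributions are the following.

- **Guidance is Thompson sampling.** After any adaptive history, the guided sample nearly has the law obtained by drawing a reward from the posterior and sampling its tilt exactly. Its distance to the true target is an explicit function of the GP's mean-squared error under the *unguided* data distribution (Theorem 1).
- **Learned scores suffice.** Forward universal guidance meets the requirements for the RBF kernel. A derivative-free rule meets them for general kernels using only $L^2$ score accuracy (Theorem 2).
- **No exploration bonus is needed.** The loop converges without exponential factors, and uses at most polynomially more labels than any adaptive method (Theorem 3).
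- **The range is optimal.** Stronger tilts cannot be sampled in TV from learned scores (Theorem 4). With exact scores, a weaker guarantee holds up to $\beta$ of order $\ell$ (Theorem 5).

## 2 Preliminaries

### 2.1 Score-Based Generative Models

Let $q$ be the data distribution on $\mathbb R^d$. We index noise levels by the signal-to-noise ratio $s=\bar\alpha_t/(1-\bar\alpha_t)$. Let $X\sim q$ and $Y_s=sX+B_s$, where $B$ is an independent Brownian motion. The usual noisy sample is $x_t=Y_s/\sqrt{s(1+s)}$. Define

$$m_s(y)=\mathbb E[X\mid Y_s=y],\qquad \Sigma_s(y)=\nabla m_s(y)=\mathrm{Cov}(X\mid Y_s=y).$$

We omit the argument when it is $Y_s$. The reverse SDE becomes

$$dY_s=m_s\,ds+dW_s,\qquad Y_0=0,\tag{1}$$

where $W$ is a Brownian motion and $Y_s/s\to X$ (Eldan, 2013; Montanari, 2023).

A sampler uses a step size $h\le1$ and a horizon $S\ge d$ that is a multiple of $h$. It returns $Y_S/S$. Let $\bar s$ be the last grid point at or before $s$, and let $\hat m_s$ be the network's predicted clean sample at $(\bar s,Y_{\bar s})$. Its error along the unguided process (1) is

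$$\epsilon_{\rm score}^2=\mathbb E\int_0^S|\hat m_s-m_s|^2\,ds .$$

For a distribution $p$ we write $p^S=p*\mathcal N(0,I/S)$.

### 2.2 Guided Generation from Diffusion Models

For a reward $f$ and a strength $\beta\ge1$, the target is

$$\pi_f(dx)\propto e^{\beta f(x)}\,q(dx).$$

A *guidance rule* maps a function $g$ to a vector $\hat A_s[g]\in\mathbb R^d$. It is a finite linear combination of values of $g$, or of first derivatives when the kernel below is smooth. Its points and coefficients may depend on the path up to time $\bar s$ and on independent random seeds, but not on the reward or the labels. We compare it with

$$A_s[g]=\nabla_y\,\mathbb E[g(X)\mid Y_s=y]\Big|_{y=Y_s}=\mathrm{Cov}(g(X),X\mid Y_s).$$

Even $\beta A_s[f]$ is not exact guidance, which would be $\nabla_y\log\mathbb E[e^{\beta f(X)}\mid Y_s=y]$.

### 2.3 Bayesian Optimization

The reward is $f\sim\mathcal{GP}(0,\kappa)$, independent of the network. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\tau^2)$ noise. Let $\mathcal D_k$ be the history before iteration $k$. Write $\mu_k$, $\kappa_k$ and $\sigma_k$ for the posterior mean, covariance and standard deviation.

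Thompson sampling draws a function from the posterior and then samples its target. The resulting law is

$$\bar\pi^k=\mathbb E[\pi_f^S\mid\mathcal D_k].$$

The ordinary regression error of the GP is

$$v_k=\mathbb E\big[\mathrm{Var}_q(f-\mu_k)\mid\mathcal D_k\big].$$

## 3 Guidance Sampling as Thompson Sampling

### 3.1 Problem Setup

**Assumption 1 (Data).** The distribution $q$ has a finite second moment, and for all $s>0$ and $y$,

$$\Sigma_s(y)\preceq j(s)I,\qquad j(s)=\frac1{1+s}+\frac{L}{(1+s)^2}.$$

In the usual variables this reads $\nabla^2\log q_t\preceq(L\bar\alpha_t-1)I$. It holds for strongly log-concave distributions, and with $L=R^2$ for mixtures of unit Gaussians whose centers lie in a ball of radius $R$. Products and rotations preserve $L$, so $q$ may have $2^d$ modes. Throughout, $C$ and $c$ denote positive constants that depend only on $L$.

**Assumption 2 (Kernel).** For some $\ell\ge1$ and all $x,x'$,

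$$\kappa(x,x)\le1,\qquad \mathbb E\big(f(x)-f(x')\big)^2\le |x-x'|^2/\ell^2 .$$

No stationarity or isotropy is required. Examples include the RBF kernel, Matérn kernels with $\nu>1$, and deep kernels built from these with a fixed Lipschitz feature map. High-dimensional Bayesian optimization typically uses $\ell\asymp\sqrt d$ (Hvarfner et al., 2024). Such rewards need not be close to linear. For standard Gaussian data, large $d$ and the RBF kernel with $\ell^2=d/10$, the linear part carries less than $0.1\%$ of the variance.

**Algorithm 1 (Surrogate-guided sampling).** For $k=1,2,\dots$:

1. Fit the GP posterior to $\mathcal D_k$ and set $Y_0=0$.
2. For $s=0,h,\dots,S-h$, draw $Z_s\sim\mathcal N(0,I)$ and set
$$Y_{s+h}=Y_s+h\big(\hat m_s+\beta\hat A_s[\mu_k+o_s]\big)+\sqrt h\,Z_s .$$
3. Query the reward at $x_k=Y_S/S$ and add the result to the history.

The *optimism term* $o_s$ is any function of RKHS norm at most $\lambda\ge0$, chosen from the history and the path so far. Taking $\lambda=0$ gives greedy guidance. Let $\hat q^k$ be the law of $x_k$ given $\mathcal D_k$.

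We measure the guidance rule along the unguided process (1), with $f$ drawn independently from the prior:

$$\epsilon_{\rm guid}^2=\mathbb E\int_0^S\big|\hat A_s[f]-A_s[f]\big|^2ds .$$

Neither $\epsilon_{\rm score}$ nor $\epsilon_{\rm guid}$ depends on $\beta$ or on the history. Set

$$\varepsilon=\beta(\beta+\lambda)\Big(\frac1\ell+\epsilon_{\rm guid}\Big)+\epsilon_{\rm score}.$$

### 3.2 Distribution Mismatch

**Theorem 1 (Distribution mismatch).** *Suppose Assumptions 1 and 2 hold. For a history $\mathcal D_k$ of any length, collected by any adaptive procedure,*

$$\mathbb E\,D_{\rm TV}(\hat q^k,\bar\pi^k)\le C\varepsilon,\tag{2}$$

$$\Big|\,\mathbb E\,D_{\rm TV}(\hat q^k,\pi_f^S)-\mathbb E\,\mathrm{erf}\big(\beta\sqrt{v_k/8}\big)\Big|\le C\varepsilon .\tag{3}$$

*Proof.* See Appendix B.3. ∎

By (2), greedy guidance, optimistic guidance and Thompson sampling nearly coincide when $\varepsilon$ is small. The estimate (3) is two-sided. It says that the surrogate needs only mean-square accuracy under $q$, although the target can live on a set of $q$-measure $e^{-\Omega(\beta^2)}$.

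The reason is that this rare set moves with the reward. Averaged over the reward, a target sample is almost an ordinary data sample. The proof uses a joint law under which this holds exactly, so the network is only evaluated on its training distribution.

### 3.3 Two Accurate Guidance Rules

Here we take $\ell^2=d$. Other constant multiples of $d$ reduce to this case by rescaling the data, which changes only $L$.

**Forward universal guidance.** Let $\hat\Sigma_s$ be the Jacobian in $y$ of the network at $(\bar s,Y_{\bar s})$. Define

$$\hat A_s[g]=c_{\bar s}\,\hat\Sigma_s^\top\nabla g(\hat m_s),\qquad c_s=\exp\Big(-\frac{\mathbb E|X-m_s|^2}{2d}\Big).\tag{4}$$

The schedule $c_s$ is determined by the optimal denoising loss. The function $o_s=\lambda\kappa_k(\hat m_s,\cdot)/\sigma_k(\hat m_s)$ has RKHS norm at most $\lambda$, and its gradient at $\hat m_s$ is $\lambda\nabla\sigma_k(\hat m_s)$. With this choice, Algorithm 1 is the UCB subroutine of BReaD with guidance strength $\eta=\beta c_s$, up to the choice of time discretization. Put

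$$\epsilon_{\rm Hess}^2=\frac1d\,\mathbb E\int_0^S\|\hat\Sigma_s-\Sigma_s\|_F^2\,ds .$$

**Rollout guidance.** From $Y_{\bar s}$, run $n$ independent unguided continuations of the learned sampler. Let $Z^i$ be the first noise vector of the $i$-th continuation and let $x^i$ be its output. Define

$$\hat A_s[g]=\frac{\omega}{n\sqrt h}\sum_{i=1}^n g(x^i)\,Z^i.\tag{5}$$

Here $\omega$ is the largest number in $[0,1]$ such that

$$\frac{\omega^2}{n^2h}\sum_{i,i'}\kappa(x^i,x^{i'})\langle Z^i,Z^{i'}\rangle\le \frac{e^{2L}}{(1+\bar s)^2}.$$

The rollouts evaluate the surrogate, so they use no labels.

**Theorem 2 (Guidance error).** *Suppose Assumption 1 holds, $h\le1/d$ and $\epsilon_{\rm score}\le1$.*

*(a) For $\kappa(x,x')=e^{-|x-x'|^2/2d}$, rule (4) satisfies $\epsilon_{\rm guid}\le C(d^{-1/2}+\epsilon_{\rm Hess})$.*

*(b) For every kernel satisfying Assumption 2 with $\ell^2=d$, rule (5) with $n\ge Sd^2/h$ satisfies $\epsilon_{\rm guid}\le C(d^{-1/2}+\epsilon_{\rm score}^{1/4})$.*

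*Proof.* See Appendix B.4. ∎

Discretization is included in these errors. By Lemma 3, $\epsilon_{\rm score}^2$ and $\epsilon_{\rm Hess}^2$ are at most twice the corresponding losses on the grid, plus $Cdh$ and $Ch$ respectively. Polynomial time and inverse-polynomial score accuracy therefore give $\varepsilon\to0$ whenever $\beta+\lambda=o(d^{1/4})$.

### 3.4 Number of Reward Evaluations

Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $\kappa$ as an operator on $L^2(q^S)$. Put

$$\Gamma_N=\sum_i\log(1+N\zeta_i/\tau^2),\qquad t_n=\sum_{i>n+1}\zeta_i .$$

Both depend only on the kernel and the unlabeled data. Since $\sum_i\zeta_i\le1$, we have $\Gamma_N/N\to0$.

**Theorem 3 (Convergence of the loop).** *Suppose Assumptions 1 and 2 hold. For every $\lambda\ge0$, including $\lambda=0$, Algorithm 1 satisfies*

$$\frac1N\sum_{k=1}^N\mathbb E\,D_{\rm TV}(\hat q^k,\pi_f^S)\le\beta\sqrt{\frac{(1+\tau^2)\Gamma_N}{N}}+C\varepsilon .$$

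*Conversely, every distribution $p$ computed from $n$ adaptive evaluations and full knowledge of $q$ satisfies*

$$\mathbb E\,D_{\rm TV}(p,\pi_f^S)\ge\tfrac12\,\mathrm{erf}\big(\beta\sqrt{t_n/8}\big)-C\beta^2/\ell .$$

*Proof.* See Appendix B.5. ∎

To compare the bounds, note that $\Gamma_N\le(n+1)\log(1+N/\tau^2)+Nt_n/\tau^2$. Fix $\tau$. If any method reaches error $\delta$ with $n\ge1$ evaluations, then Algorithm 1 reaches average error $O(\delta+\varepsilon)$ with $\tilde O(n\beta^2/\delta^2)$ evaluations.

## 4 Stronger Guidance

The restriction $\beta^2\ll\ell$ is necessary, even if the whole reward function is known.

**Theorem 4 (Limit of learned scores).** *Let $\kappa(x,x')=e^{-|x-x'|^2/2d}$ and $d^{1/4}\ll\beta\ll d^{1/2}$. There are two data distributions $q,q'$ satisfying Assumption 1 with $L=0$, and one network, with the following properties. Under both distributions, for large $d$, the errors of the network in continuous time satisfy*

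$$\epsilon_{\rm score}^2+d\,\epsilon_{\rm Hess}^2\le12\,e^{-\beta^4/(128d)}.$$

*Yet the two targets satisfy $\mathbb E\,D_{\rm TV}(\pi_f^S,\pi_f'^{\,S})\to1$. Hence any procedure that sees only the network and $f$ has expected TV error at least $\frac12-o(1)$ on one of them.*

*Proof.* See Appendix B.6. ∎

With exact scores, guidance remains useful well beyond this point. Let $U_k=\mu_k+\lambda\sigma_k$, and let $q^k_{\rm UCB}\propto e^{\beta U_k}q$ be the distribution that UCB guidance is designed to approximate.

**Theorem 5 (Strong guidance with exact scores).** *Suppose Assumptions 1 and 2 hold and $\beta+\lambda\le c\ell$. Let $x_k\sim\hat q^k$ be the limit of $Y_s/s$ under $dY_s=(m_s+\beta A_s[U_k])\,ds+dW_s$. For any adaptive history,*

$$\mathbb E\big[D_{\rm KL}(\hat q^k\|q^k_{\rm UCB})+D_{\rm KL}(q^k_{\rm UCB}\|\hat q^k)\big]\le C\beta^2\,\frac{\beta+\lambda}{\ell},$$

$$\big|\mathbb Ef(x_k)-\beta\,\mathbb E\,\mathrm{Var}_q(\mu_k)\big|\le C\beta\,\frac{\beta+\lambda}{\ell}.$$

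*Proof.* See Appendix B.7. ∎

Suppose $\ell=\sqrt d$ and the surrogate explains a constant amount of variance. Taking $\lambda=0$ and $\beta$ a small multiple of $\sqrt d$, one guided sample has expected reward $\Omega(\sqrt d)$. Selecting among $M$ unguided candidates gives at most $\sqrt{2\log M}$, so generate-then-select needs $e^{\Omega(d)}$ candidates to match it.

## 5 Discussion

For a reward drawn from a GP with a long lengthscale, the noise of the diffusion sampler supplies the same exploration as Thompson sampling. The bias of guidance vanishes, and the closed loop learns as fast as the eigenvalues of the kernel under the data allow.

The guarantees are averages over the prior and do not apply to adversarial rewards. Assumption 1 with constant $L$ excludes a few widely separated clusters. We do not treat the reward-conditioned subroutine of BReaD, or feature maps retrained on the labels. Theorem 1 is silent when $\beta\lambda$ is of order $\ell$, so it does not contradict the benefit of UCB that Hu et al. observe. Explaining that benefit, which arises with very few labels, remains open.

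## A Related Work

**Bayesian optimization and online alignment.** The analyses of GP-UCB (Srinivas et al., 2010), Thompson sampling (Russo and Van Roy, 2014) and online diffusion fine-tuning (Uehara et al., 2024) assume that the inner optimization or sampling problem is solved. Greedy methods can succeed when other randomness provides exploration (Bastani et al., 2021). For KL-regularized objectives, Wu et al. (2025) prove this with exact Gibbs sampling and factors exponential in the inverse temperature. Theorem 3 concerns the guided sampler itself and has no such factor. Its log-determinant step follows Seeger et al. (2008) and Srinivas et al. (2010).

**Bias and tractability of guidance.** Evaluating the reward at the predicted clean sample is due to Chung et al. (2023). Porteous et al. (2026) express its bias through a Feynman–Kac formula, and the Hessian term in our proof of Theorem 2(a) also appears in theirs. Dandapanthula and Boffi (2026) give a damping schedule that is exact for isotropic Gaussian data and quadratic rewards. Guidance by $A_s[f]$ goes back at least to Janner et al. (2022), and Lu et al. (2023) point out that it is generally inexact. Rule (5) is a clipped likelihood-ratio estimator (Williams, 1992). Moitra et al. (2026a,b) sample linear and low-dimensional convex tilts using exact scores. Xun et al. (2025) treat linear measurements and log-concave priors under $L^4$ score error, on average over the measurement.

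**Planted models.** We borrow planting from the study of random structures (Achlioptas and Coja-Oghlan, 2008). El Alaoui et al. (2022), Huang et al. (2024) and Davies et al. (2026) combine it with stochastic localization to sample spin glasses. Those results reach $\beta\asymp\sqrt d$ in our units, for a fully known polynomial field on the cube or the sphere. Here the kernel is general, the base measure is available only through a learned network, and the field is seen only through adaptive noisy queries.

## B Analysis of Surrogate-Guided Sampling

### B.1 Notations and Definitions

Write $f(x)=\langle\theta,\phi(x)\rangle$, where $\theta$ is a standard (isonormal) Gaussian vector on the RKHS. By Assumption 2, $|\phi|\le1$ and $\phi$ is $1/\ell$-Lipschitz. We fix $k$ and drop it from $\mathcal D,\mu,\sigma,U$ and $v$.

| Notation | Definition |
|---|---|
| $\bar g$ | The centered function $g-\mathbb E_qg$; note that $\lvert\bar\phi\rvert\le2$ |
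| $V$ | $\mathbb E_q\lvert\bar\phi\rvert^2\le1$ |
| $\Lambda$ | $e^{2L}/\ell^2$ |
| $A_s,\ \hat A_s$ | The operators with $A_s^\top w=A_s[\langle w,\phi\rangle]$ and $\hat A_s^\top w=\hat A_s[\langle w,\phi\rangle]$ |
| $Q$ | $\int_0^\infty A_sA_s^\top ds$ |
| $\Omega$ | Covariance of $\theta$ given $\mathcal D$, so $0\preceq\Omega\preceq I$ |
| $\rho(x)$ | $\lvert\Omega^{1/2}\bar\phi(x)\rvert$, so $\mathbb E_q\rho^2=v$ |
| $\hat X$ | $Y_S/S$ |
| $P_0$ | The law under which $(f,\mathcal D)$ is independent of the unguided $(X,Y)$ |
| $P^\pi$ | The same $(f,\mathcal D)$, then $X\sim\pi_f$ and $Y_s=sX+B_s$ |
| $\hat P$ | The same $(f,\mathcal D)$, then $Y$ from Algorithm 1 |

We view Algorithm 1 as an SDE whose drift is frozen between grid points. Subscripts on a law denote marginals. In this notation, $\epsilon_{\rm guid}^2=\mathbb E_0\int_0^S\|\hat A_s-A_s\|_{\rm HS}^2\,ds$.

### B.2 Preliminaries

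We use three standard facts.

**(F1) Filtering.** For $g\in L^2(q)$, we have $\mathbb E[g(X)\mid Y_s]=\mathbb E_qg+\int_0^sA_r[g]\cdot dW_r$. In particular, $dm_s=\Sigma_s\,dW_s$ and $\mathbb E_0\,\mathrm{tr}\,Q=V$.

**(F2) Mismatched estimation** (Verdú, 2010). If $p\ll q$ has a finite second moment and denoiser $m^p_s$, then $D_{\rm KL}(p\|q)=\frac12\mathbb E_p\int_0^\infty|m^p_s-m_s|^2ds$.

**(F3) Girsanov bound** (see Chen et al., 2023). Suppose $Y$ has unit diffusion coefficient and drift $a_s$ under $P$, and $P'$ is a sampler with frozen drift $a'_s$. Then the path laws on $[0,S]$ satisfy $D_{\rm KL}(P\|P')\le\frac12\mathbb E_P\int_0^S|a_s-a'_s|^2ds$.

The following lemmas are proved in Appendix B.8.

**Lemma 1.** *If $g$ is $a$-Lipschitz, then $|A_s[g]|\le ae^L/(1+s)$. The variable $\bar g(X)$ is sub-Gaussian with variance proxy $a^2e^{2L}$, and $g(m_s)-\mathbb Eg(m_s)$ is sub-Gaussian with proxy $Ca^2$. In particular, $\|A_s\|_{\rm op}\le\sqrt\Lambda/(1+s)$ and $\|Q\|_{\rm op}\le\Lambda$.*

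**Lemma 2.** *Suppose $\mathbb E_0e^{\pm\beta\ell\xi}\le e^{C\beta^2}$ and $D_{\rm KL}(P\|P_0)\le C\beta^2$. Then $\mathbb E_P|\xi|\le C'\beta/\ell$.*

**Lemma 3.** *We have $\mathbb E\int_0^\infty|m_s-m_{\bar s}|^2ds\le Cdh$. For every $d^{-1/2}$-Lipschitz feature map, $\mathbb E\int_0^\infty\|A_s-A_{\bar s}\|_{\rm HS}^2\,ds\le Ch$. This includes $\phi(x)=x/\sqrt d$, for which $A_s=\Sigma_s/\sqrt d$.*

### B.3 Proof of Theorem 1

We may assume $\beta^2\le\ell$, since otherwise the claims are trivial. Define the *planted law* $P^*$ by its density with respect to $P_0$:

$$\mathcal L^*=\exp\Big(\beta\bar f(X)-\tfrac{\beta^2}2|\bar\phi(X)|^2\Big).$$

The Cameron–Martin formula gives the following properties.

- **(P1)** The pair $(X,Y)$ has its unguided law. Moreover, $\theta=\theta_0+\beta\bar\phi(X)$, where $\theta_0$ is standard and independent of $(X,Y)$.
- **(P2)** Given $f$, the history has its usual law and is independent of $(X,Y)$.
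- **(P3)** Given $(\mathcal D,X,Y)$, the law of $f$ is the GP posterior tilted by $e^{\beta\bar f(X)}$. Its mean is $\mu+\beta\langle\Omega\bar\phi(X),\phi(\cdot)\rangle$.
- **(P4)** $D_{\rm KL}(P^*\|P_0)=\beta^2V/2$.

#### B.3.1 Bounding the Bias of Guidance

Let $b_s=\mathbb E^*[X\mid f,Y_s]-m_s$ be the exact guidance under $P^*$. Let $K=D_{\rm KL}(P^*_f\|P_{0,f})$. The chain rule, (F2) and (P4) give

$$K+\tfrac12\mathbb E^*\!\int_0^\infty|b_s|^2ds=\tfrac12\beta^2V .$$

The vector $A_s[f]=A_s^\top\theta$ is a function of $(f,Y_s)$. So (P1) gives

$$\mathbb E^*\big[A_s[f]\cdot b_s\big]=\beta\,\mathbb E_0\big\langle\bar\phi(X),A_s(X-m_s)\big\rangle=\beta\,\mathbb E_0\|A_s\|_{\rm HS}^2,$$

which integrates over $s$ to $\beta V$. Again by (P1),

$$\mathbb E^*\!\int_0^\infty|A_s[f]|^2ds=V+\beta^2\,\mathbb E_0\langle\bar\phi(X),Q\bar\phi(X)\rangle .$$

When we expand the square below, the terms of order $\beta^2$ cancel exactly. By Lemma 1,

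$$K+\tfrac12\mathbb E^*\!\int_0^\infty\big|b_s-\beta A_s[f]\big|^2ds=\frac{\beta^4}2\,\mathbb E_0\langle\bar\phi(X),Q\bar\phi(X)\rangle\le\frac{\beta^4\Lambda}2 .\tag{6}$$

#### B.3.2 Comparing the Planted Law with the Target

Put $\mathcal L=\exp(\beta\bar f(X)-\beta^2V/2)$. The density of $P^\pi$ is $\mathcal L^\pi=\mathcal L/\mathbb E_0[\mathcal L\mid f]$. The function $|\bar\phi|^2$ is $4/\ell$-Lipschitz, so Lemma 1 gives

$$\|\mathcal L-\mathcal L^*\|_{L^1(P_0)}=\mathbb E_q\big|e^{\beta^2(|\bar\phi|^2-V)/2}-1\big|\le C\beta^2/\ell .$$

By Pinsker's inequality,

$$\|\mathcal L^\pi-\mathcal L\|_1=\mathbb E_0\big|\mathbb E_0[\mathcal L\mid f]-1\big|\le\|\mathcal L-\mathcal L^*\|_1+\sqrt{2K}.$$

Together with (6), this yields

$$D_{\rm TV}(P^\pi,P^*)\le C\beta^2/\ell .\tag{7}$$

#### B.3.3 Comparing the Planted Law with the Algorithm

Let $\mathcal G_s$ be generated by $\mathcal D$, the seeds of the guidance rule, and the path up to time $s$. Under $P^*$, the drift of $Y$ in this filtration is $\mathbb E^*[X\mid\mathcal G_s]$. By (P2), it equals $m_s+\mathbb E^*[b_s\mid\mathcal G_s]$. By (P3) and linearity of the rule,

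$$\mathbb E^*\big[\hat A_s[f]\mid\mathcal G_s\big]=\hat A_s[\mu]+\hat A_s^\top w_s,\qquad w_s=\beta\,\Omega\,\mathbb E^*[\bar\phi(X)\mid\mathcal G_s],$$

and $|w_s|\le2\beta$. Identify $o_s$ with a vector of norm at most $\lambda$. The drift under $P^*$ minus the drift of the algorithm is then

$$(m_s-\hat m_s)+\mathbb E^*\big[b_s-\beta A_s[f]\mid\mathcal G_s\big]+\beta\,\mathbb E^*\big[(A_s-\hat A_s)^\top\theta\mid\mathcal G_s\big]+\beta\hat A_s^\top(w_s-o_s).$$

We bound these four terms in $L^2(P^*\otimes ds)$ on $[0,S]$.

1. The first has norm $\epsilon_{\rm score}$, because $Y$ has its unguided law.
2. The second has norm at most $\beta^2\sqrt\Lambda$, by (6) and Jensen's inequality.
3. The third has norm at most $\beta(1+2\beta)\epsilon_{\rm guid}$. This follows from Jensen's inequality and (P1), since $\theta_0$ is independent of $A_s-\hat A_s$.
4. The fourth has norm at most $\beta(2\beta+\lambda)(\sqrt\Lambda+\epsilon_{\rm guid})$, since $\|\hat A_s\|_{\rm op}\le\|A_s\|_{\rm op}+\|\hat A_s-A_s\|_{\rm HS}$.

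By (P2) and data processing, $D_{\rm KL}(P^*_{\mathcal D}\|\hat P_{\mathcal D})\le K$. Apply (F3) conditionally on $\mathcal D$ and the seeds. The chain rule and Pinsker's inequality then give

$$D_{\rm TV}\big(P^*_{\mathcal D,\hat X},\hat P_{\mathcal D,\hat X}\big)\le C\varepsilon .\tag{8}$$

#### B.3.4 Computing the Error of Thompson Sampling

For a law $P$ of $(f,\mathcal D,\hat X)$, let $\mathsf RP$ be obtained by redrawing $f$ from the GP posterior given $\mathcal D$. Then

$$\mathbb E\,D_{\rm TV}(\bar\pi^k,\pi_f^S)=D_{\rm TV}(P^\pi,\mathsf RP^\pi).$$

By (7), replacing $P^\pi$ with $P^*$ changes the right side by at most $C\beta^2/\ell$.

Let $G$ be the GP posterior, and let $G^x$ be its tilt by $e^{\beta\bar f(x)}$. These are Gaussian measures with a common covariance, so

$$D_{\rm TV}(G^x,G)=\mathrm{erf}\big(\beta\rho(x)/\sqrt8\big),\qquad D_{\rm TV}(G^x,G^{x'})\le\beta|x-x'|/\ell .$$

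By (P3), the law of $f$ given $(\mathcal D,\hat X)$ under $P^*$ is a mixture of the measures $G^X$. Also, $\mathbb E^*|X-\hat X|\le\sqrt{d/S}\le1$. Hence $D_{\rm TV}(P^*,\mathsf RP^*)$ is within $\beta/\ell$ of $\mathbb E^*\mathrm{erf}(\beta\rho(\hat X)/\sqrt8)$.

Next, let $g\ge0$ be any $1/\ell$-Lipschitz function determined by $\mathcal D$. Under $P_0$ it is independent of $X$. Lemmas 1 and 2, with (P4), give $\mathbb E^*|\bar g(X)|\le C\beta/\ell$. Moreover, $0\le(\mathbb E_qg^2)^{1/2}-\mathbb E_qg\le\sqrt\Lambda$. Therefore

$$\mathbb E^*\big|g(\hat X)-(\mathbb E_qg^2)^{1/2}\big|\le C\beta/\ell .\tag{9}$$

Apply (9) to $g=\rho$, and use (7) to return to the true law of $\mathcal D$. We obtain

$$\Big|\mathbb E\,D_{\rm TV}(\bar\pi^k,\pi_f^S)-\mathbb E\,\mathrm{erf}\big(\beta\sqrt{v/8}\big)\Big|\le C\beta^2/\ell .\tag{10}$$

#### B.3.5 Putting Everything Together

The laws $P^\pi$ and $\hat P$ have the same marginal on $\mathcal D$. Their conditional laws of $\hat X$ are $\bar\pi^k$ and $\hat q^k$. Thus (7) and (8) give (2). Combining (2) with (10) gives (3). ∎

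### B.4 Proof of Theorem 2

#### B.4.1 Forward Universal Guidance

We work under $P_0$. Differentiating the RBF kernel shows that, at each fixed point,

$$\mathrm{Cov}(\nabla f)=\frac Id,\qquad \mathrm{Var}(\partial_e\partial_{e'}f)\le\frac3{d^2},\qquad \mathrm{Var}\Big\langle M,\nabla^2f+\frac fd I\Big\rangle=\frac{2\|M\|_F^2}{d^2}\tag{11}$$

for unit vectors $e,e'$ and symmetric $M$. The last identity has no $(\mathrm{tr}\,M)^2$ term. The schedule $c_s$ is chosen to exploit this cancellation.

**Step A. A random schedule.** Let $D_s=\int_0^s\mathrm{tr}\,\Sigma_r^2\,dr$, so that $0\le D_s\le Cd$. Define

$$\tilde c_s=c_0\,e^{D_s/2d},\qquad\text{and note that}\qquad c_s=c_0\,e^{\mathbb ED_s/2d}.$$

Itô's formula gives

$$D_s=|m_s-m_0|^2-2\int_0^s(m_r-m_0)^\top\Sigma_r\,dW_r .$$

The variable $|m_s-m_0|$ has second moment at most $Cd$ and, by Lemma 1, sub-Gaussian fluctuations with proxy $C$. So both terms have variance at most $Cd$. It follows that

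$$\mathbb E(\tilde c_s-c_s)^2\le C/d\quad\text{for all }s\le\infty,\qquad c_\infty=1.\tag{12}$$

**Step B. Exact denoiser.** By Itô's formula,

$$\tilde c_\infty f(X)-c_0f(m_0)=\int_0^\infty\tilde c_s\Sigma_s\nabla f(m_s)\cdot dW_s+\int_0^\infty r_s\,ds,$$

where

$$r_s=\frac{\tilde c_s}2\Big\langle\Sigma_s^2,\ \nabla^2f(m_s)+\frac{f(m_s)}dI\Big\rangle .$$

Since $f$ is independent of the path, (11) gives $\|r_s\|_{L^2}\le Cj(s)^2/\sqrt d$. Subtracting from (F1),

$$\int_0^\infty\big(A_s[f]-\tilde c_s\Sigma_s\nabla f(m_s)\big)\cdot dW_s=(1-\tilde c_\infty)f(X)+\int_0^\infty r_s\,ds+\big(c_0f(m_0)-\mathbb E_qf\big).$$

Given $f$, the left side has mean zero and the last bracket is constant. So the second moment of the left side is at most that of the first two terms on the right, which is at most $C/d$. The Itô isometry, (11) and (12) now give

$$\mathbb E\int_0^\infty\big|A_s[f]-c_s\Sigma_s\nabla f(m_s)\big|^2ds\le C/d .$$

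**Step C. Learned denoiser.** The difference $\hat A_s[f]-c_s\Sigma_s\nabla f(m_s)$ equals

$$c_{\bar s}(\hat\Sigma_s-\Sigma_s)^\top\nabla f(\hat m_s)+c_{\bar s}\Sigma_s\big(\nabla f(\hat m_s)-\nabla f(m_s)\big)+(c_{\bar s}-c_s)\Sigma_s\nabla f(m_s).$$

We have $\|\Sigma_s\|_F^2\le d\,j(s)^2$ and $|c_s'|\le C$. By (11), the squared $L^2(P_0\otimes ds)$ norms of the three terms are at most $\epsilon_{\rm Hess}^2$, $C\epsilon_{\rm score}^2/d$ and $Ch^2$. This proves (a). ∎

#### B.4.2 Rollout Guidance

Write $\epsilon=\epsilon_{\rm score}$. Let $P'$ be the law of the unguided learned sampler, $dY_s=\hat m_s\,ds+dW'_s$. By (F3), it is within $\epsilon$ in TV of the true path law on $[0,S]$.

Lemma 1 gives $\|A_s\|_{\rm HS}\le e^L/(1+s)$. The factor $\omega$ projects the raw estimator onto a Hilbert–Schmidt ball that contains $A_s$. It therefore cannot increase the error, and it ensures $\int_0^S\|\hat A_s-A_s\|_{\rm HS}^2\,ds\le C$ on every path. So, at an additive cost of $C\epsilon$ in $\epsilon_{\rm guid}^2$, it suffices to bound the error of the raw estimator under $P'$.

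**Step A. An approximate martingale representation.** Let $M_s=\mathbb E_0[\phi(X)\mid Y_s]$, viewed as a function of $(s,Y_s)$. The identity $dM_s=A_s(dY_s-m_s\,ds)$ also holds under $P'$, because the two path laws are equivalent. Hence

$$\phi(\hat X)=M_0+\int_0^SA_s\,dW_s'+R,\tag{13}$$

where $R=R_1+R_2$ with

$$R_1=\phi(\hat X)-M_S,\qquad R_2=\int_0^SA_s(\hat m_s-m_s)\,ds .$$

Jensen's inequality gives $\mathbb E_0|R_1|^4\le\mathbb E_0|\hat X-X|^4/d^2\le3/d^2$. Cauchy–Schwarz gives $\mathbb E_0|R_2|^2\le\Lambda\epsilon^2$. Passing to $P'$,

$$\mathbb E'\min(|R|^2,1)\le C/d+\epsilon,\qquad P'(|R|>1)\le C(d^{-2}+\epsilon).$$

By (13) and the Burkholder–Davis–Gundy inequality, $\mathbb E'|R|^4\le C$. Cauchy–Schwarz on the event $|R|>1$ then yields

$$\mathbb E'|R|^2\le C(d^{-1}+\sqrt\epsilon).$$

**Step B. Bias.** Let $\Delta W'=W'_{\bar s+h}-W'_{\bar s}$, and let $\mathbb E'_{\bar s}$ denote conditioning on the path up to $\bar s$. By (13), the conditional mean of the raw estimator is

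$$\frac1h\mathbb E'_{\bar s}\big[\phi(\hat X)\Delta W'^\top\big]=\frac1h\mathbb E'_{\bar s}\int_{\bar s}^{\bar s+h}A_r\,dr+\frac1h\mathbb E'_{\bar s}\big[R\,\Delta W'^\top\big].$$

By Bessel's inequality, the second term has squared $L^2(P'\otimes ds)$ norm at most $\mathbb E'|R|^2$.

The first term is the orthogonal projection of $A$ onto adapted step processes. Its squared distance from $A$ is thus at most $\mathbb E'\int_0^S\|A_s-A_{\bar s}\|_{\rm HS}^2\,ds$. The integral is bounded by $C$ on every path, so Lemma 3 bounds its expectation by $C(h+\epsilon)$.

**Step C. Variance.** The conditional variance of the raw estimator is at most $d/(nh)$. Its integral is at most $Sd/(nh)\le1/d$.

Altogether, $\epsilon_{\rm guid}^2\le C(d^{-1}+\sqrt\epsilon)$. This proves (b). ∎

### B.5 Proof of Theorem 3

Again we may assume $\beta^2\le\ell$.

**Upper bound.** The function $\sigma_k=|\Omega^{1/2}\phi|$ is $1/\ell$-Lipschitz, and $v_k\le\mathbb E_q\sigma_k^2$. Apply (9) to $\sigma_k$, and use (8) on the bounded variable $\min(1,\beta|\sigma_k(\hat X)-(\mathbb E_q\sigma_k^2)^{1/2}|)$. Since $\mathrm{erf}(z/\sqrt8)\le\min(1,z)$, (3) gives

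$$\mathbb E\,D_{\rm TV}(\hat q^k,\pi_f^S)\le\mathbb E\min\big(1,\beta\sigma_k(x_k)\big)+C\varepsilon .\tag{14}$$

By (8) and (P1), the marginal law of $x_k$ is within $C\varepsilon$ of $q^S$. So there are indicators $\chi_k$ such that $\mathbb P(\chi_k=0)\le C\varepsilon$ and $\mathbb P(x_k\in\cdot\,,\ \chi_k=1)\le q^S$.

Let $\tilde\sigma_k\ge\sigma_k$ be the posterior standard deviation computed from the earlier points with $\chi_i=1$ only. For $u\in[0,1]$ we have $u\le(1+\tau^2)\log(1+u/\tau^2)$. The determinant lemma therefore gives

$$\sum_k\chi_k\tilde\sigma_k^2(x_k)\le(1+\tau^2)\log\det\Big(I+\tau^{-2}\sum_k\chi_k\phi(x_k)\phi(x_k)^\top\Big).$$

By concavity and monotonicity of $\log\det$, the right side has expectation at most $(1+\tau^2)\Gamma_N$. Average (14) over $k$, discard the rounds with $\chi_k=0$, and apply Cauchy–Schwarz.

**Lower bound.** Convexity gives $\mathbb E\,D_{\rm TV}(p,\bar\pi^k)\le\mathbb E\,D_{\rm TV}(p,\pi_f^S)$. By the triangle inequality,

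$$\mathbb E\,D_{\rm TV}(p,\pi_f^S)\ge\tfrac12\,\mathbb E\,D_{\rm TV}(\bar\pi^k,\pi_f^S).$$

After $n$ evaluations, $I-\Omega$ is a positive contraction of rank at most $n$. Ky Fan's inequality and eigenvalue interlacing give $\mathrm{tr}(\Omega\,\mathrm{Cov}_{q^S}\phi)\ge t_n$. Replacing $q^S$ by $q$ changes the square root of this trace by at most $\sqrt{d/S}/\ell$. Hence $\sqrt v\ge\sqrt{t_n}-1/\ell$, and (10) completes the proof. ∎

### B.6 Proof of Theorem 4

Let $q=\mathcal N(0,I)$, and let $q'$ be $q$ conditioned on $|x|^2\le d+\beta^2/4$. By the Brascamp–Lieb inequality, both satisfy Assumption 1 with $L=0$. The network is $\hat m_s(y)=y/(1+s)$, which is exact for $q$.

**Step A. The network is accurate for $q'$.** By the $\chi^2$ tail bound, the removed mass is at most $p=e^{-\beta^4/(128d)}$. So $D_{\rm KL}(q'\|q)\le2p$ for large $d$.

Under $q'$, put $e_s=m'_s-Y_s/(1+s)$. By (F2), $\mathbb E\int_0^\infty|e_s|^2ds\le4p$. Moreover,

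$$de_s=\Big(\Sigma'_s-\frac I{1+s}\Big)dW_s-\frac{e_s}{1+s}\,ds,$$

with $e_0=0$ and $e_s\to0$ in $L^2$. Itô's formula for $|e_s|^2$ gives

$$d\,\epsilon_{\rm Hess}^2\le2\,\mathbb E\int_0^\infty\frac{|e_s|^2}{1+s}\,ds\le8p .$$

**Step B. The target for $q$ leaves the ball.** Given $f$, draw $X,X'$ independently from $\pi_f$. Define

$$\Xi=\kappa(X,X')\,\langle X,X-X'\rangle/d .$$

Jensen's inequality gives $\mathbb E_qe^{\beta\bar f}\ge1$. So, after averaging over $f$, the pair $(X,X')$ has density at most $e^{8\beta^2}=e^{o(d)}$ with respect to $q\otimes q$. Under $q\otimes q$, any fixed deviation of $\Xi$ from $e^{-1}$, or of $|X|^2/d$ from $1$, has probability $e^{-\Omega(d)}$. Both variables also have bounded fourth moments there. Therefore

$$\|\Xi-e^{-1}\|_{L^2}\to0,\qquad \mathbb E|X|^2=O(d).$$

Let $\psi(x)=|x|^2-d-\beta^2/e$. Integrating the divergence of $\psi(x)\,x\,e^{\beta f(x)-|x|^2/2}$ gives

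$$\mathbb E\big[\psi(X)(|X|^2-d)\big]=2\,\mathbb E|X|^2+\beta\,\mathbb E\big[\psi(X)\,X\cdot\nabla f(X)\big].$$

We have $\mathrm{Cov}(x\cdot\nabla f(x),f(x'))=-\kappa(x,x')\langle x,x-x'\rangle/d$, which vanishes at $x'=x$. Gaussian integration by parts in $f$ thus turns the last term into $\beta^2\,\mathbb E[\psi(X)\Xi]$. Consequently,

$$\mathbb E\psi(X)^2=2\,\mathbb E|X|^2+\beta^2\,\mathbb E\big[\psi(X)(\Xi-e^{-1})\big]\le O(d)+o(\beta^2)\,\|\psi(X)\|_{L^2}.$$

Since $\beta^2\gg\sqrt d$, this gives $\|\psi(X)\|_{L^2}=o(\beta^2)$. That is, $|X|^2=d+(e^{-1}+o(1))\beta^2$ in probability.

**Step C. Conclusion.** Adding $\mathcal N(0,I/S)$ noise changes $|X|^2$ by $O(1)$ in probability. Since $1/4<0.3<1/e$, the set $\{|x|^2\le d+0.3\beta^2\}$ has expected mass tending to $0$ under $\pi_f^S$ and to $1$ under $\pi_f'^{\,S}$. A procedure that sees only the network and $f$ has the same output law in both cases. The triangle inequality finishes the proof. ∎

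### B.7 Proof of Theorem 5

For a function $g$, write $T_g=\int_0^\infty|A_s[g]|^2ds$. By (F1), $\mathbb E_0[T_\mu\mid\mathcal D]=\mathrm{Var}_q(\mu)$.

**Step A. Concentration of $T_\mu$.** Let $B$ be a linear contraction determined by $\mathcal D$, and let $N_s=B\,\mathbb E_0[\bar\phi(X)\mid Y_s]$. By Itô's formula,

$$\mathrm{tr}(BQB^\top)=|B\bar\phi(X)|^2-2\int_0^\infty\langle N_s,BA_s\,dW_s\rangle .$$

By (F1) and Lemma 1, this differs from its mean given $\mathcal D$ by a stochastic integral whose integrand has norm at most $8\sqrt\Lambda/(1+s)$. That difference is sub-Gaussian with proxy $64\Lambda$.

Now decompose

$$T_\mu=\xi+\mathrm{tr}\big((I-\Omega)Q\big),\qquad \xi=\mathbb E_0\big[\langle\theta,Q\theta\rangle-\mathrm{tr}\,Q\mid\mathcal D,Y\big].$$

For $|t|\le1/(4\Lambda)$, Jensen's inequality and the $\chi^2$ moment generating function give

$$\mathbb E_0e^{t\xi}\le\mathbb E_0e^{2t^2\|Q\|_{\rm HS}^2}\le\mathbb E_0e^{2t^2\Lambda\,\mathrm{tr}\,Q}\le e^{10\Lambda t^2}.$$

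The last step is the case $B=I$ above. The same bound holds for $\mathbb E_0[\xi\mid\mathcal D]$. Taking also $B=(I-\Omega)^{1/2}$ and applying Hölder's inequality, we get

$$\mathbb E_0\exp\big(t(T_\mu-\mathrm{Var}_q(\mu))\big)\le e^{C\Lambda t^2}\qquad\text{for }|t|\le\frac1{12\Lambda}.\tag{15}$$

**Step B. Two changes of measure.** By Lemma 1,

$$T_\sigma\le\Lambda,\qquad |T_U-T_\mu|\le2\lambda\sqrt{\Lambda T_\mu}+\lambda^2\Lambda .$$

For small $c$, (15) verifies Novikov's condition for almost every history. The guided law $P_1$ and the tilted law $P_2$ therefore have densities

$$\frac{dP_1}{dP_0}=e^{\beta\bar U(X)-\beta^2T_U/2},\qquad \frac{dP_2}{dP_0}=\frac{e^{\beta\bar U(X)}}{\mathbb E_qe^{\beta\bar U}} .$$

Both are at most $e^{\beta\bar U(X)}$. Under $P_0$, the variable $\bar U(X)$ is sub-Gaussian with proxy $C$. Indeed, $\bar\mu(X)=\mathbb E_0[\bar f(X)\mid\mathcal D,X]$, and Lemma 1 applies to $\lambda\sigma$. Hence $K_i=D_{\rm KL}(P_i\|P_0)$ is finite and satisfies

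$$K_i\le\beta\,\mathbb E_i\bar U(X)\le C\beta\sqrt{K_i},$$

so $K_i\le C\beta^2$. For small $c$ we have $\beta\ell\le1/(12\Lambda)$. Lemma 2 and (15) then give

$$\big|\mathbb E_iT_g-\mathbb E\,\mathrm{Var}_q(\mu)\big|\le C(\beta+\lambda)/\ell\qquad\text{for }i\in\{1,2\},\ g\in\{\mu,U\}.\tag{16}$$

**Step C. Conclusion.** The two laws have the same marginal on $\mathcal D$, so

$$D_{\rm KL}(P_1\|P_2)+D_{\rm KL}(P_2\|P_1)=\tfrac{\beta^2}2\big(\mathbb E_2T_U-\mathbb E_1T_U\big).$$

Together with (16) and data processing, this proves the first claim. For the second, (F1) gives

$$\mathbb Ef(x_k)=\mathbb E_1\bar\mu(X)=\beta\,\mathbb E_1\!\int_0^\infty A_s[\mu]\cdot A_s[U]\,ds .$$

This is within $\beta\lambda\sqrt{\Lambda\,\mathbb E_1T_\mu}$ of $\beta\,\mathbb E_1T_\mu$. Apply (16) once more. ∎

### B.8 Auxiliary Proofs

*Proof of Lemma 1.* This is the Lipschitz estimate behind the Brownian transport map (Mikulincer and Shenfeld, 2024). Start (1) at time $s$ from $y$ and $y'$, with the same noise. Since $m_r$ is $j(r)$-Lipschitz, Grönwall's inequality gives

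$$|Y_r-Y'_r|\le e^L\,\frac{1+r}{1+s}\,|y-y'|\qquad(r\ge s).$$

Divide by $r$ and let $r\to\infty$. This shows that $y\mapsto\mathbb E[g(X)\mid Y_s=y]$ is $ae^L/(1+s)$-Lipschitz, which bounds $A_s[g]$. By (F1), $\bar g(X)$ is the limit of a martingale with quadratic variation at most $a^2e^{2L}$, so it is sub-Gaussian.

The same coupling shows that $y\mapsto\mathbb E[g(m_r)\mid Y_s=y]$ is $a(1+L)e^L/(1+s)$-Lipschitz. This gives the claim for $g(m_r)$. The operator bounds follow by taking $g=\langle w,\phi\rangle$ with $|w|=1$. ∎

*Proof of Lemma 2.* The Donsker–Varadhan inequality gives

$$\beta\ell\,\mathbb E_P|\xi|\le D_{\rm KL}(P\|P_0)+\log\mathbb E_0e^{\beta\ell|\xi|}\le2C\beta^2+\log2 .$$

Now use $\beta\ge1$. ∎

*Proof of Lemma 3.* The first claim follows from $\mathbb E|m_s-m_{\bar s}|^2\le d\int_{\bar s}^sj(r)^2dr$.

For the second, let $M_s=\mathbb E[\phi(X)\mid Y_s]$. The process $\mathbb E[\phi(X)X^\top\mid Y_s]=A_s+M_sm_s^\top$ is a martingale, and $d\langle M,m\rangle_s=A_s\Sigma_s\,ds$. Hence $N_s=A_s+\int_0^sA_r\Sigma_r\,dr$ is a martingale. By Lemma 1, $\|N_s\|_{\rm HS}\le C$. Therefore

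$$\mathbb E\|A_s-A_{\bar s}\|_{\rm HS}^2\le2\big(\mathbb E\|N_{\bar s+h}\|_{\rm HS}^2-\mathbb E\|N_{\bar s}\|_{\rm HS}^2\big)+\frac{Ch^2}{(1+\bar s)^4}.$$

Integrating over $s$, the first term telescopes, and the total is at most $Ch$. ∎
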